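# The Price of Freezing a Representation: Source Tasks versus Fine-Tuning Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Most guarantees for multi-task representation learning freeze the pretrained representation and assume that the source tasks are diverse enough for this to work. We drop the diversity assumption and determine how the number of source tasks trades against the amount of fine-tuning. Tasks are drawn from an arbitrary environment and have the form $f\circ g_\star$, with arbitrary nonlinear heads $f$, non-identical covariates and dependent data. Let $d_F,d_G,d_Z$ be the log-sizes of the head class, the representation class and the latent space, and let $\mu$ measure covariate overlap. Suppose a new task may tune $b\lesssim d_F$ bits beyond its head. With $T$ source tasks, $N$ samples per source and $N'\le N$ target samples, we show that the minimax transfer risk is

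$$
C_{\rm dep}\Big(\frac{d_F}{N'}+\frac{d_G}{NT}\Big)+\frac{\min\{d_G,\ \mu\,d_Z\,d_F\}}{(b+1)\,T},
$$

up to a factor $\log T$ in the last term, where $C_{\rm dep}$ accounts for noise and dependence. Three consequences follow: 1. random tasks are automatically diverse, and two-stage least squares is an optimal frozen method; 2. freezing can nevertheless multiply the required number of tasks by $d_F$, even when the representation is shared exactly; 3. for rich representation classes, an adapter the size of the head is as good as unrestricted fine-tuning.

## 1 Introduction

A pretrained model is usually adapted to a new task in one of two ways. One fits a new head on a frozen representation, or one also tunes a small adapter inside the representation (Houlsby et al., 2019; Hu et al., 2022). Experiments suggest that more pretraining leaves less to be tuned (Aghajanyan et al., 2021).

Statistical theory has concentrated on the first option. In the standard model, task $t$ has regression function $f_t\circ g_\star$, with a head $f_t\in\mathcal F$ and a shared representation $g_\star\in\mathcal G$. Du et al. (2021) and Tripuraneni et al. (2020) showed that the cost of learning $g_\star$ can be spread over all $NT$ source samples. For linear heads, Zhang et al. (2024) extended this to non-identical covariates and dependent data. In all of these bounds the source error is divided by a *task-diversity* coefficient $\nu$, whose positivity is assumed. For nonlinear heads, diversity can require exponentially many tasks (Xu and Tewari, 2021).

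This leaves two questions. How many tasks does it take before a representation can be frozen? If there are fewer, how much fine-tuning makes up for them? We show that, in the worst case over the function classes, both have one answer. To reach error $\varepsilon$ with a rich class $\mathcal G$,

$$
(\text{source tasks})\times(\text{fine-tuned bits}+1)\ \approx\ \frac{\text{overlap}\times\text{latent size}\times\text{head size}}{\varepsilon},
$$

until the number of fine-tuned bits reaches the size of the head.

### 1.1 Related Work

**Transfer under task diversity.** Our starting point is Zhang et al. (2024). They bound $\nu^{-1}$ by the product of a covariate-coverage constant and a head-coverage constant, and ask whether the diversity of the learned representation can be controlled a priori. Xu and Tewari (2021) lower bound the number of tasks needed for diversity by an eluder dimension, which is exponential for a single ReLU. Wang et al. (2025) give lifelong-learning guarantees in terms of a related task-eluder dimension. Sharp rates are known for shared linear subspaces (Niu et al., 2024; Cai et al., 2026).

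**Random tasks.** Baxter (2000) and Maurer et al. (2016) draw tasks from an environment and need no diversity. Their bounds require $T$ to exceed the complexity of $\mathcal G$, however large $N$ is. Aliakbarpour et al. (2024) study very small $N$. They obtain different upper bounds for proper and improper metalearners, both growing with the complexity of $\mathcal G$.

**Fine-tuning.** Chua et al. (2021) separate fine-tuning from freezing when tasks share a representation only approximately. Fukuchi et al. (2026) derive target rates under the condition that the required adapter shrinks as pretraining grows. We are not aware of an earlier rate, upper or lower, for exchanging source tasks against fine-tuned bits.

**Techniques.** Our local test uses the subsampling idea from dense constraint satisfaction (Alon et al., 2003; Aaronson et al., 2014). Entropies of a few random coordinates serve as potentials in correlation rounding (Barak et al., 2011). Our algorithm modifies exponential weights over representations (Alquier et al., 2017), and the gain from keeping several candidates is familiar from list learning (Moran et al., 2023). The lower bound is inspired by Merlin–Arthur protocols for indexing (Aaronson and Wigderson, 2009; Chakrabarti et al., 2009).

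### 1.2 Contributions

- We show that randomly drawn tasks satisfy the task-diversity condition on average over the target, with a universal $\nu$ and an additive slack $\tilde O(\mu d_Zd_F/T)$. This holds for every head class and every representation class.
- We give a pretraining rule under which $b$ fine-tuned bits divide this slack by $b+1$. Among distributions over representations that fit the sources, it favors those whose features have high entropy on a random batch of inputs.
- We prove a matching lower bound. It depends only on the number of task-specific bits, so it cannot be avoided by widening the representation or redesigning the heads.

**Theorem 1.1 (Main result, informal).** *Let $\sigma^2$ be the noise level and $\kappa$ the dependence level, and let $N'\le N$. For $b\lesssim\min\{d_F,d_G\}$, the minimax excess risk of methods that tune $b$ bits beyond the head is*

$$
(\sigma^2+\kappa)\Big(\frac{d_F}{N'}+\frac{d_G}{NT}\Big)+\frac{\min\{d_G,\ \mu d_Zd_F\}}{(b+1)T},
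$$

*truncated at one, up to universal constants and a factor $\log T$ on $\mu d_Zd_F$. If $d_G\ge\mu d_ZN'$, no method of any kind has risk of smaller order than $\min\{1,\mu d_Z/T\}$.*

**Notation.** We write $[n]=\{1,\dots,n\}$ and $P\psi=\int\psi\,dP$. Logarithms are natural, $H$ is Shannon entropy, and $\mathrm{KL}$ is relative entropy. The symbols $\lesssim,\gtrsim$ hide universal constants. For $\xi=(\xi_1,\dots,\xi_n)$ we write $g(\xi)=(g(\xi_1),\dots,g(\xi_n))$. All maps are assumed jointly measurable in their arguments, including the task.

### 1.3 Problem Formulation

Let $\mathsf X$ be the input space and $\mathsf Z$ the latent space, and let $\mathsf B\subset\mathbb R^{d_y}$ have diameter at most one. The representation class $\mathcal G$ consists of maps $\mathsf X\to\mathsf Z$, and the head class $\mathcal F$ of maps $\mathsf Z\to\mathsf B$. We assume

$$
\log|\mathsf Z|\le d_Z,\qquad \log|\mathcal F|\le d_F,\qquad \log|\mathcal G|\le d_G,\qquad d_Z,d_F,d_G\ge1 .
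$$

Remark 2.8 treats continuous classes.

A task $\tau$ specifies a function $h_\tau:\mathsf X\to\mathsf B$, a covariate distribution $P_\tau$, and the law of a sequence $(x_i,y_i)_{i\ge1}$ with $x_i\sim P_\tau$ and $y_i=h_\tau(x_i)+w_i$. Every task satisfies the following three assumptions.

**Assumption 1.2 (Noise).** For all $v\in\mathbb R^{d_y}$, $\ \mathsf E[e^{\langle v,w_i\rangle}\mid x_{1:i},w_{1:i-1}]\le e^{\sigma^2\|v\|^2/2}$.

**Assumption 1.3 (Dependence).** There is $\kappa\ge1$ such that, for all $n$ and all $\psi:\mathsf X\to[0,1]$,

$$
\mathsf E\exp\Big(-\frac1\kappa\sum_{i=1}^n\psi(x_i)\Big)\le\exp\Big(-\frac{nP_\tau\psi}{2\kappa}\Big).
$$

Independent covariates have $\kappa=1$. More generally, let $\Gamma$ be the dependency matrix of the covariates. An inequality of Samson (2000, Theorem 2), as stated by Ziemann and Tu (2022, Theorem 5.1), gives for $\eta>0$

$$
\mathsf Ee^{-\eta\sum_i\psi(x_i)}\le\exp\big(-\eta nP_\tau\psi+\tfrac12\eta^2\|\Gamma\|_{\rm op}^2\,nP_\tau\psi^2\big).
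$$

So any uniform bound on $\|\Gamma\|_{\rm op}^2$ is a valid $\kappa$. This covers geometrically $\phi$-mixing processes.

**Assumption 1.4 (Overlap).** There are a probability measure $Q$ and $\mu\ge1$ such that $p_\tau:=dP_\tau/dQ\le\mu$ for every task.

This is the coverability condition of Xie et al. (2023). It is one-sided, so two tasks may have disjoint supports.

We define the excess risk of a predictor $u$, the error of a representation $g$, and an effective noise level:

$$
\mathrm{ER}_\tau(u)=P_\tau\|u-h_\tau\|^2,\qquad 
\mathcal E_\tau(g)=\min_{f\in\mathcal F}\mathrm{ER}_\tau(f\circ g),\qquad 
\lambda=2\kappa+16\sigma^2 .
$$

The target $\tau_0$ and the sources $\tau_1,\dots,\tau_T$ are drawn independently from an unknown *environment*, and we abbreviate the subscript $\tau_t$ to $t$. The environment may couple $h_\tau$ and $P_\tau$ arbitrarily, as happens in closed-loop systems. Given the tasks, their sequences are independent. We observe $N$ samples from each source and $N'$ from the target.

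Put $\mathrm{opt}=\min_{g\in\mathcal G}\mathsf E_\tau\mathcal E_\tau(g)$, and call the environment *realizable* if $\mathrm{opt}=0$. The *transfer risk* of a procedure with output $\hat h$ is $\mathsf E\,\mathrm{ER}_0(\hat h)$.

**Definition 1.5 ($b$-bit procedure).** For an integer $b\ge0$, a $b$-bit procedure uses the source data to build a set $\mathcal H$ of at most $2^b|\mathcal F|$ predictors. It then sees the target data and outputs an element of $\mathcal H$.

Freezing a representation gives $\mathcal H=\mathcal F\circ\hat g$ and $b=0$. An adapter whose tuned weights occupy $b$ bits gives $\mathcal H=\mathcal F\circ\mathcal L$ for a list $\mathcal L$ of $2^b$ representations. Our upper bounds use lists $\mathcal L\subseteq\mathcal G$, while our lower bound allows any $\mathcal H$.

## 2 Main Results

Section 2.1 reduces the problem to finding a good list and introduces the test behind both upper bounds. Section 2.2 treats frozen representations, Section 2.3 treats general $b$, and Section 2.4 gives the lower bounds. Full proofs are in the appendices. Throughout,

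$$
M=2^b,\qquad s=\log(4M),\qquad n(\gamma)=\Big\lceil\frac{4\mu(d_F+s)}{\gamma}\Big\rceil\quad(0<\gamma\le1).
$$

Note that $s$ has order $b+1$. Since $n(\gamma)\le5\mu(d_F+s)/\gamma$,

$$
\int_{1/T}^1\min\{d_G,\ n(\gamma)d_Z\}\,d\gamma\ \le\ \Lambda_b:=\min\{d_G,\ 5\mu d_Z(d_F+s)\log T\}.\tag{1}
$$

### 2.1 A Decomposition and a Local Test

**Lemma 2.1.** *Let $\mathcal L$ be a list of at most $2^b$ representations built from the source data. Least squares over $\mathcal F\circ\mathcal L$ on the target data satisfies*

$$
\mathsf E\,\mathrm{ER}_0(\hat h)\le4\,\mathsf E\min_{g\in\mathcal L}\mathcal E_0(g)+\frac{\lambda(d_F+b)}{N'} .
$$

It remains to control the first term. Describing a representation may take $d_G$ nats, but whether it suits a given task can be decided from its values on a small random batch.

**Lemma 2.2 (Local test).** *For every task $\tau$ and $\gamma\in(0,1]$ there is a map $\varphi_{\tau,\gamma}:\mathsf X^{n(\gamma)}\times\mathsf Z^{n(\gamma)}\to\{0,1\}$ with the following property. For every $g:\mathsf X\to\mathsf Z$, the rejection probability $q_{\tau,\gamma}(g)=\mathsf E_{\xi\sim Q^{n(\gamma)}}\varphi_{\tau,\gamma}(\xi,g(\xi))$ satisfies*

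$$
q_{\tau,\gamma}(g)\ge(1-e^{-s})\,\mathbf 1\{\mathcal E_\tau(g)\ge\gamma\},\qquad 
\int_0^1q_{\tau,\gamma}(g)\,d\gamma\le30\,\mathcal E_\tau(g).
$$

All tasks can be tested on the same batch, on which $g$ has at most $e^{n(\gamma)d_Z}$ possible values. This is where the product $\mu d_Zd_F$ comes from. The test is used only in the analysis, so the learner never needs the densities $p_\tau$.

### 2.2 Warm-Up: Frozen Representations

Two-stage empirical risk minimization (ERM) first minimizes the total source loss over $\mathcal F^T\times\mathcal G$. It then fits a target head on the resulting $\hat g$.

**Theorem 2.3 (Random tasks are diverse).** *There is a function $\Xi$ of the source tasks, with $\mathsf E\,\Xi\le(1+4\Lambda_0)/T$, such that*

$$
\mathsf E_\tau\mathcal E_\tau(g)\le\frac{120}{T}\sum_{t=1}^T\mathcal E_t(g)+\Xi\qquad\text{for all }g\in\mathcal G.\tag{2}
$$

*Consequently, two-stage ERM satisfies*

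$$
\mathsf E\,\mathrm{ER}_0(\hat h)\lesssim\mathrm{opt}+\lambda\Big(\frac{d_F}{N'}+\frac{d_F}{N}+\frac{d_G}{NT}\Big)+\frac{1+\Lambda_0}{T}.
$$

Inequality (2) is the task-diversity condition with $\nu=1/120$ and an additive slack. It is averaged over the target, which is why the exponential lower bound of Xu and Tewari (2021) for worst-case targets does not apply. ERM needs no knowledge of $Q$, $\mu$ or $\lambda$.

### 2.3 Trading Tasks for Bits

To make use of $b$ bits, we build a distribution $\rho$ on $\mathcal G$ and draw $M$ representations from it. The adapter is an index into this list. The draws should differ in ways that a future task can detect, and Lemma 2.2 suggests how to measure that.

**Definition 2.4 (Batch entropy).** Let $\rho_\xi$ be the law of $g(\xi)$ when $g\sim\rho$. Define

$$
\mathsf H(\rho)=\int_{1/T}^1\mathsf E_{\xi\sim Q^{n(\gamma)}}H(\rho_\xi)\,d\gamma,\qquad 
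\mathsf D(\rho'\|\rho)=\int_{1/T}^1\mathsf E_{\xi\sim Q^{n(\gamma)}}\mathrm{KL}(\rho'_\xi\|\rho_\xi)\,d\gamma .
$$

The functional $\mathsf H$ is concave, and $0\le\mathsf H\le\Lambda_b$ by (1). The next inequality is the central step.

**Proposition 2.5.** *For every task $\tau$ and all distributions $\rho,\rho'$ on $\mathcal G$, independent draws $g_1,\dots,g_M\sim\rho$ satisfy*

$$
\mathsf E\min_{k\le M}\mathcal E_\tau(g_k)\le120\,\mathsf E_{g\sim\rho'}\mathcal E_\tau(g)+\frac4s\,\mathsf D(\rho'\|\rho)+\frac1T .
$$

In words, if the best of $M$ draws from $\rho$ has error $\gamma$, then any distribution that fits the task is at divergence of order $s\gamma$ from $\rho$. We will pay for these divergences out of the entropy budget $\Lambda_b$.

**The procedure.** Let $\hat L_t(g)=\min_{f\in\mathcal F}\frac1N\sum_{i}\|y_i^{(t)}-f(g(x_i^{(t)}))\|^2$ be the training loss of $g$ on source $t$. Define

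$$
\rho_t=\arg\min_\rho\Big\{4\sum_{k<t}\mathsf E_{g\sim\rho}\hat L_k(g)-\frac{\mathsf H(\rho)}{30s}-\frac\lambda NH(\rho)\Big\},\tag{3}
$$

and let $\mathcal L_t$ consist of $M$ independent draws from $\rho_t$. Choose $t$ uniformly from $[T]$ and run least squares over $\mathcal F\circ\mathcal L_t$ on the target.

The two entropies in (3) have separate roles. The ordinary entropy controls generalization across samples, and the batch entropy controls generalization across tasks.

**Theorem 2.6 (Transfer risk bound).** *For every fixed sequence of tasks $\tau_1,\dots,\tau_T$,*

$$
\sum_{t=1}^T\mathsf E\min_{g\in\mathcal L_t}\mathcal E_t(g)\le480\min_{g\in\mathcal G}\sum_{t=1}^T\mathcal E_t(g)+\frac{4\Lambda_b}{s}+\frac{120\lambda(d_G+Td_F)}{N}+1.\tag{4}
$$

*For tasks drawn from any environment, the $b$-bit procedure above satisfies*

$$
\mathsf E\,\mathrm{ER}_0(\hat h)\lesssim\mathrm{opt}+\lambda\Big(\frac{d_F+b}{N'}+\frac{d_F}{N}+\frac{d_G}{NT}\Big)+\frac{\Lambda_b}{(b+1)T}+\frac1T.\tag{5}
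$$

Neither bound has a burn-in condition. In particular, $N$ may be far too small to learn any one source by itself.

The rule (3) uses $\mu$, $\lambda$ and the reference distribution $Q$, which one may think of as a pool of unlabeled inputs. When $Q$ is the average covariate distribution, the source covariates can replace it.

**Proposition 2.7 (Unknown $Q$).** *Suppose Assumption 1.4 holds with $Q=\mathsf E_\tau P_\tau$. Suppose also that*

$$
\mathsf E\exp\Big(\frac1\kappa\sum_{i=1}^n\psi(x_i)\Big)\le\exp\Big(\frac{2nP_\tau\psi}{\kappa}\Big)
$$

*for all $\tau$, $n$ and $\psi:\mathsf X\to[0,1]$, as holds for independent covariates. Given $2T$ sources, replace $Q$ by the empirical distribution of the covariates of $T$ of them, and run the procedure on the others. Then (5) holds with the additional term $\mu/T+\kappa\mu(d_F+d_G)/(NT)$.*

**Remark 2.8 (Continuous classes).** Suppose the latent space is a ball in $\mathbb R^r$ and the heads are Lipschitz on it. Suppose $\mathcal F$ and $\mathcal G$ are Lipschitz in $p_F$ and $p_G$ bounded parameters, as for neural networks. Replace the ball and both classes by nets that preserve all predictions to accuracy $(NT)^{-1/2}$, rounding each representation to the latent net. A realizable problem then has $\mathrm{opt}\le1/(NT)$, with $d_Z=\tilde O(r)$, $d_F=\tilde O(p_F)$ and $d_G=\tilde O(p_G)$. The last two terms of (5) fall below $\varepsilon$ with

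$$
T=\tilde O\Big(\frac{\mu r}{\varepsilon}\Big(1+\frac{p_F}{b+1}\Big)\Big)
$$

tasks. The parameter count $p_G$ only has to be paid for in total samples $NT$.

### 2.4 Lower Bounds

**Theorem 2.9.** *Let $N'\le N$ and $\min\{d_F,d_Z\}\ge2\log(16d_Fd_Z)$. For each item below there are $\mathsf X,\mathsf Z,\mathcal F,\mathcal G,Q$ obeying the size bounds, with $\mathsf B=[0,1]$, such that every procedure of the stated kind has the stated risk on some realizable environment satisfying Assumptions 1.2–1.4.*

*(a) If $b+3\le\min\{d_F/2,\ d_G\}$, every $b$-bit procedure has*

$$
\mathsf E\,\mathrm{ER}_0(\hat h)\gtrsim\min\Big\{1,\ \frac{\min\{d_G,\mu d_Zd_F\}}{(b+1)T}\Big\}.
$$

*This holds with independent noiseless samples, however large $N$ and $N'$ are.*

*(b) Every procedure has $\mathsf E\,\mathrm{ER}_0(\hat h)\gtrsim\min\{1,\ \lambda d_F/N'+\lambda d_G/(NT)\}$.*

*(c) If $d_G\ge\mu d_ZN'$, every procedure has $\mathsf E\,\mathrm{ER}_0(\hat h)\gtrsim\min\{1,\ \mu d_Z/T\}$.*

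The condition on $d_F$ and $d_Z$ asks that both exceed a constant and that neither be exponentially larger than the other.

Part (a) is the main lower bound. On each of about $\mu$ regions, the representation stores about $d_Z$ secret strings, each about $d_F$ bits long. Through an error-correcting code, each string occupies only one latent bit. A head can interact with a whole string, yet its labels reveal just one block of $b+3$ bits. There are therefore about $\mu d_Zd_F/(b+3)$ blocks to learn, one per task. A target that involves an unseen block carries more entropy than the procedure can tune.

Parts (a) and (b) match (5), and together with (c) this proves Theorem 1.1. At $b=0$ they also match Theorem 2.3. At $b=\lceil d_F\rceil$, the bound (5) matches (b) and (c), which apply even to procedures that retrain the whole model on source and target data jointly.

## 3 Discussion

We determined the minimax exchange rate between source tasks and fine-tuned bits, without any diversity assumption. For rich representation classes, doubling the task-specific budget changes the target sample complexity by only a constant factor. It divides the worst-case number of source tasks by about $d_F$, and further tuning gains nothing.

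The results have several limits.

- A factor $\log T$ separates the upper and lower bounds when $d_G\gg\mu d_Zd_F$.
- The lower bound is a worst case over head classes. We do not claim it for unconstrained linear heads, and characterizing the classes that can be frozen cheaply is open.
- The objective (3) is convex but has dimension $|\mathcal G|$, so the guarantee is statistical rather than computational.
- Zhang et al. (2024) treat a fixed target and, under hypercontractivity, confine dependence to a burn-in. We average over targets and assume no hypercontractivity. Theorem 2.9(b) shows that the factor $\kappa$ is then necessary.

## Appendix A. Proofs of the Upper Bounds

We use three standard facts.

- **(F1)** If $V\in[0,1]$, then $\mathsf Ee^{-V}\le e^{-\mathsf EV/2}$. This follows from $e^{-v}\le1-v/2$ on $[0,1]$.
- **(F2)** If $\mathsf Ee^{A_k}\le1$ for all $k\in[K]$, then $\mathsf E\max_kA_k\le\log K$.
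- **(F3)** For probability measures $P,P'$ and bounded $A$, $\ \mathsf E_{P'}A\le\mathrm{KL}(P'\|P)+\log\mathsf E_Pe^A$.

### A.1 Least Squares and Proof of Lemma 2.1

This step is the usual offset argument (Liang et al., 2015; Ziemann and Tu, 2022). Fix a task, a sample size $n$ and a predictor $u:\mathsf X\to\mathsf B$. Put $\Delta=u-h_\tau$, $S=\sum_i\|\Delta(x_i)\|^2$ and $W=\sum_i\langle w_i,\Delta(x_i)\rangle$. The empirical excess risk

$$
\widehat{\mathrm{ER}}(u)=\frac1n\sum_{i=1}^n\big(\|y_i-u(x_i)\|^2-\|w_i\|^2\big)=\frac{S-2W}{n}
$$

has mean $\mathrm{ER}_\tau(u)$.

Let $A=n\,\mathrm{ER}_\tau(u)/2-S$ and $B=4W-S$. Assumption 1.3 gives $\mathsf Ee^{A/\kappa}\le1$. Applying Assumption 1.2 successively with $v=\Delta(x_i)/(2\sigma^2)$ gives $\mathsf Ee^{B/(8\sigma^2)}\le1$. By convexity of the exponential, $\mathsf Ee^{(A+B)/(\kappa+8\sigma^2)}\le1$. If $\sigma=0$, the same conclusion holds because $B\le0$. Equivalently,

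$$
\mathsf E\exp\Big\{\frac n\lambda\big(\mathrm{ER}_\tau(u)-4\widehat{\mathrm{ER}}(u)\big)\Big\}\le1.\tag{6}
$$

Now take several fixed tasks with $n$ samples each, and a finite class $\mathcal U$ of tuples $(u_t)_t$. By independence, (6) multiplies across tasks. The least squares tuple $\hat u$ minimizes $\sum_t\widehat{\mathrm{ER}}_t(u_t)$, so (F2) yields

$$
\mathsf E\sum_t\mathrm{ER}_t(\hat u_t)\le4\min_{u\in\mathcal U}\sum_t\mathrm{ER}_t(u_t)+\frac{\lambda\log|\mathcal U|}{n}.\tag{7}
$$

Lemma 2.1 is (7) for the single task $\tau_0$ and $\mathcal U=\mathcal F\circ\mathcal L$, conditionally on $\tau_0$ and $\mathcal L$. ∎

### A.2 Proof of Lemma 2.2

Write $m=d_F+s\ge2$ and $n=n(\gamma)$. Define

$$
a(f,x,z)=\frac{p_\tau(x)}{\mu}\|f(z)-h_\tau(x)\|^2\in[0,1],\qquad 
\varphi_{\tau,\gamma}(\xi,z)=\mathbf 1\Big\{\min_{f\in\mathcal F}\sum_{j=1}^na(f,\xi_j,z_j)\ge m\Big\}.
$$

Fix $g$ and let $S_f=\sum_ja(f,\xi_j,g(\xi_j))$. This is a sum of independent $[0,1]$-valued variables, and $\mathsf ES_f=n\,\mathrm{ER}_\tau(f\circ g)/\mu$.

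If $\mathcal E_\tau(g)\ge\gamma$, then $\mathsf ES_f\ge4m$ for every $f$. By (F1) and Markov's inequality, $\mathsf P(S_f<m)\le e^{m}e^{-2m}$. A union bound over $\mathcal F$ gives $1-q_{\tau,\gamma}(g)\le e^{d_F-m}=e^{-s}$, which is the first claim.

For the second claim, let $f$ attain $\mathcal E_\tau(g)$, so that $\mathsf ES_f\le5m\,\mathcal E_\tau(g)/\gamma$. If $\gamma\ge15\,\mathcal E_\tau(g)$, the Chernoff bound gives

$$
q_{\tau,\gamma}(g)\le\mathsf P(S_f\ge m)\le\Big(\frac{e\,\mathsf ES_f}{m}\Big)^m\le\Big(\frac{15\,\mathcal E_\tau(g)}{\gamma}\Big)^2 .
$$

The claim follows from $\int_0^\infty\min\{1,(c/\gamma)^2\}\,d\gamma=2c$. ∎

### A.3 Proof of Theorem 2.3

Take $b=0$, so that $1-e^{-s}\ge1/2$. For fixed $\gamma$ and $\xi$, define

$$
D(\gamma,\xi)=\max_{z\in\{g(\xi):\,g\in\mathcal G\}}\Big\{\mathsf E_\tau\varphi_{\tau,\gamma}(\xi,z)-\frac2T\sum_{t=1}^T\varphi_{t,\gamma}(\xi,z)\Big\}.
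$$

For each $z$ the summands are i.i.d. over the source tasks. The maximum is over a set of log-size at most $\min\{d_G,n(\gamma)d_Z\}$. Hence (F1) and (F2) give

$$
\mathsf ED(\gamma,\xi)\le\frac2T\min\{d_G,\ n(\gamma)d_Z\}.
$$

Set $\Xi=1/T+2\int_{1/T}^1\mathsf E_\xi D(\gamma,\xi)\,d\gamma$. By (1), $\mathsf E\,\Xi\le(1+4\Lambda_0)/T$.

Since $\mathcal E_\tau\le1$, the two parts of Lemma 2.2 give, for every $g\in\mathcal G$,

$$
\begin{aligned}
\mathsf E_\tau\mathcal E_\tau(g)&\le\frac1T+2\int_{1/T}^1\mathsf E_\tau q_{\tau,\gamma}(g)\,d\gamma\\
&\le\Xi+\frac4T\sum_t\int_0^1q_{t,\gamma}(g)\,d\gamma\ \le\ \Xi+\frac{120}T\sum_t\mathcal E_t(g).
\end{aligned}
$$

This is (2). Next apply (7) to $\mathcal F^T\times\mathcal G$, conditionally on the tasks, to obtain

$$
\mathsf E\,\frac1T\sum_t\mathcal E_t(\hat g)\le4\,\mathrm{opt}+\frac{\lambda(Td_F+d_G)}{NT}.
$$

Combining this with (2) and Lemma 2.1 for $\mathcal L=\{\hat g\}$ completes the proof. ∎

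### A.4 Proof of Proposition 2.5

Fix $\gamma$, and put $u(\gamma)=\rho\{g:\mathcal E_\tau(g)\ge\gamma\}$ and $\alpha=(1-e^{-s})^2$. Let $P$ and $P'$ be the laws of $(\xi,g(\xi))$ when $\xi\sim Q^{n(\gamma)}$ and, independently, $g\sim\rho$ or $g\sim\rho'$. Then $\mathrm{KL}(P'\|P)=\mathsf E_\xi\mathrm{KL}(\rho'_\xi\|\rho_\xi)$.

Apply (F3) with $A=-s\varphi_{\tau,\gamma}$, and then the first part of Lemma 2.2:

$$
s\,\mathsf E_{\rho'}q_{\tau,\gamma}+\mathrm{KL}(P'\|P)\ge-\log\big(1-(1-e^{-s})\,\mathsf E_\rho q_{\tau,\gamma}\big)\ge-\log\big(1-\alpha u(\gamma)\big).
$$

Bernoulli's inequality gives $\alpha^M=(1-\frac1{4M})^{2M}\ge\frac12$. Also $\sum_{k\le M}1/k\ge\log(1+M)\ge s/2$, because $(1+M)^2\ge4M$. Therefore

$$
-\log(1-\alpha u)\ge\sum_{k=1}^M\frac{(\alpha u)^k}{k}\ge(\alpha u)^M\sum_{k=1}^M\frac1k\ge\frac s4\,u^M .
$$

We conclude that

$$
u(\gamma)^M\le4\,\mathsf E_{\rho'}q_{\tau,\gamma}+\frac4s\,\mathsf E_\xi\mathrm{KL}(\rho'_\xi\|\rho_\xi).
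$$

Finally, $\mathsf E\min_k\mathcal E_\tau(g_k)=\int_0^1u(\gamma)^Md\gamma$. Bound the integrand by one on $[0,1/T]$. On $[1/T,1]$, use the last display and the second part of Lemma 2.2. ∎

### A.5 Proof of Theorem 2.6

In (3), replace $\hat L_k(g)$ by $\hat{\mathcal E}_k(g)=\min_f\widehat{\mathrm{ER}}_k(f\circ g)$. The difference does not depend on $g$, so $\rho_t$ is unchanged. For $t\in[T+1]$, call the resulting objective $J_t$ and its minimum $V_t$.

**Step 1: optimality.** The objective is continuous and strictly convex, so $\rho_t$ exists and is unique. It has full support. Otherwise, mixing in a fraction $\epsilon$ of the uniform distribution would raise $H$ by order $\epsilon\log(1/\epsilon)$, while raising the remaining bounded convex terms of $J_t$ by only $O(\epsilon)$.

Define

$$
B_t(\rho)=\frac{\mathsf D(\rho\|\rho_t)}{30s}+\frac\lambda N\mathrm{KL}(\rho\|\rho_t).
$$

Negative entropy and relative entropy differ by a linear function, so $J_t-B_t$ is affine in $\rho$. By data processing $\mathsf D\le\mathrm{KL}$, so $B_t(\rho)=O(\|\rho-\rho_t\|^2)$ near $\rho_t$. Since $\rho_t$ is an interior minimizer of $J_t$, the affine function must be constant. Thus $J_t=V_t+B_t$, and

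$$
V_{t+1}-V_t=4\,\mathsf E_{\rho_{t+1}}\hat{\mathcal E}_t+B_t(\rho_{t+1}).\tag{8}
$$

**Step 2: generalization across samples.** Let $Y_t=\mathsf E_{g\sim\rho_t}\exp\{\frac N\lambda(\mathcal E_t(g)-4\hat{\mathcal E}_t(g))\}$. Choosing the head that attains $\hat{\mathcal E}_t(g)$ shows that

$$
\mathcal E_t(g)-4\hat{\mathcal E}_t(g)\le\max_f\big\{\mathrm{ER}_t(f\circ g)-4\widehat{\mathrm{ER}}_t(f\circ g)\big\}.
$$

Since $\rho_t$ is independent of the data of task $t$, (6) gives $\mathsf EY_t\le|\mathcal F|$. Hence $\mathsf E\log Y_t\le d_F$. By (F3),

$$
4\,\mathsf E_{\rho_{t+1}}\hat{\mathcal E}_t+\frac\lambda N\mathrm{KL}(\rho_{t+1}\|\rho_t)\ge\mathsf E_{\rho_{t+1}}\mathcal E_t-\frac\lambda N\log Y_t.\tag{9}
$$

**Step 3: generalization across tasks.** Insert (9) in (8), and apply Proposition 2.5 with $\rho=\rho_t$ and $\rho'=\rho_{t+1}$:

$$
\begin{aligned}
\mathsf E[V_{t+1}-V_t]+\frac{\lambda d_F}N&\ge\mathsf E\Big[\mathsf E_{\rho_{t+1}}\mathcal E_t+\frac{\mathsf D(\rho_{t+1}\|\rho_t)}{30s}\Big]\\
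&\ge\frac1{120}\Big(\mathsf E\min_{g\in\mathcal L_t}\mathcal E_t(g)-\frac1T\Big).
\end{aligned}
$$

**Step 4: telescoping.** We have $V_1\ge-\Lambda_b/(30s)-\lambda d_G/N$. Both entropies vanish at a point mass, so for every $g\in\mathcal G$,

$$
\mathsf EV_{T+1}\le4\sum_t\mathsf E\hat{\mathcal E}_t(g)\le4\sum_t\mathcal E_t(g).
$$

Summing Step 3 over $t\in[T]$ proves (4).

For random tasks, $\mathcal L_t$ depends only on the sources before $t$. Hence $(\mathcal L_t,\tau_t)$ and $(\mathcal L_t,\tau_0)$ have the same law. Take expectations in (4), divide by $T$ and apply Lemma 2.1 to obtain (5). ∎

### A.6 Proof of Proposition 2.7

Let $\hat Q$ be the empirical distribution of the held-out covariates, and let $\bar p$ be the average of the $T$ held-out densities. For $Q$-almost every $x$, the variable $p_\tau(x)$ has mean one and variance at most $\mu$. By Chebyshev's inequality, the set $A=\{x:|\bar p(x)-1|\le\frac12\}$ satisfies $\mathsf EQ(A^c)\le4\mu/T$.

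Let $\tau$ be a task that was not held out. For each pair $(f,g)$, put

$$
\psi_{f,g}=\frac{p_\tau\mathbf 1_A}{\mu}\|f\circ g-h_\tau\|^2\in[0,1],\qquad\bar\psi_{f,g}=Q(\bar p\,\psi_{f,g}).
$$

By the definition of $A$,

$$
\tfrac12\big(\mathrm{ER}_\tau(f\circ g)-P_\tau(A^c)\big)\le\mu\bar\psi_{f,g}\le\tfrac32\,\mathrm{ER}_\tau(f\circ g).
$$

Let $\delta_\tau$ be the largest of $0$, $\bar\psi_{f,g}/2-\hat Q\psi_{f,g}$ and $\hat Q\psi_{f,g}-2\bar\psi_{f,g}$ over all $(f,g)$. Conditionally on the tasks, the two exponential moment assumptions and (F2) give

$$
\mathsf E\delta_\tau\le\frac{\kappa\log(1+2|\mathcal F||\mathcal G|)}{NT}.
$$

Define $\tilde{\mathcal E}_\tau(g)=\mu\min_f\hat Q\psi_{f,g}$ and $\epsilon_\tau=P_\tau(A^c)+4\mu\delta_\tau$. Then, on all of $\mathcal G$,

$$
\mathcal E_\tau\le4\min\{1,\tilde{\mathcal E}_\tau\}+\epsilon_\tau,\qquad\tilde{\mathcal E}_\tau\le3\,\mathcal E_\tau+\epsilon_\tau .
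$$

The proofs in A.2 and A.4 apply with $(Q,p_\tau,\mathcal E_\tau)$ replaced by $(\hat Q,p_\tau\mathbf 1_A,\tilde{\mathcal E}_\tau)$, provided the left side of Proposition 2.5 is truncated at one. With $\mathsf D$ computed from $\hat Q$, it follows that

$$
\mathsf E\min_k\mathcal E_\tau(g_k)\le12\Big(120\,\mathsf E_{\rho'}\mathcal E_\tau+\frac4s\mathsf D(\rho'\|\rho)+\frac1T\Big)+481\,\epsilon_\tau .
$$

Use this in Step 3 of A.5, conditionally on the held-out tasks and data. Since $\mathsf E_\tau P_\tau=Q$, we have $\mathsf E\epsilon_\tau\lesssim\mu/T+\kappa\mu(d_F+d_G)/(NT)$. ∎

## Appendix B. Proof of Theorem 2.9

In each part we bound the risk averaged over a family of environments. Some member of the family then attains the bound.

### B.1 Part (a)

**Parameters.** Let $k=b+3$. Choose powers of two $U\le\mu$, $R\le d_Z/2$ and $L\le d_F/(2k)$, each at least one, whose product $J=URL$ is as large as possible subject to $Jk\le d_G$. Then

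$$
J\ge\frac1k\min\Big\{\frac{\mu d_Zd_F}{32},\ \frac{d_G}2\Big\}.\tag{10}
$$

Put $c=Lk$, and split each $v\in\mathbb F_2^c$ into blocks $v_1,\dots,v_L\in\mathbb F_2^k$. Write $\langle j,l\rangle$ for the binary encoding of $(j,l)\in[R]\times[L]$. Let $D=c+k+\log_2(RL)$ and $n=8D$.

Fix a linear map $C:\mathbb F_2^D\to\mathbb F_2^n$ under which distinct messages differ in more than $n/4$ positions. Such a map exists. Under a uniformly random linear map, each nonzero message has weight at most $n/4$ with probability at most $e^{-n/8}$ by Hoeffding's inequality, and $2^De^{-D}<1$.

**Classes.** Let $\mathsf X=[U]\times[n]$ with $Q$ uniform, and let $\mathsf Z=[n]\times\mathbb F_2^R$. For each array $\omega=(\omega_{uj})_{u\in[U],j\in[R]}$ of strings in $\mathbb F_2^c$, the class $\mathcal G$ contains

$$
g_\omega(u,i)=\Big(i,\ \big(C(\omega_{uj},0,0)_i\big)_{j\in[R]}\Big).
$$

The class $\mathcal F$ contains the zero function and the heads

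$$
f_{j,l,v}(i,\beta)=\beta_j+C\big(v,\,v_l,\,\langle j,l\rangle\big)_i,\qquad j\in[R],\ l\in[L],\ v\in\mathbb F_2^c .
$$

Sums are taken in $\mathbb F_2$, and outputs are read as real numbers in $\{0,1\}$.

We check the sizes. First, $\log|\mathcal G|\le Jk\le d_G$. Second, $|\mathcal F|\le2RL2^c$, so $\log|\mathcal F|\le\log(d_Zd_F)+d_F/2\le d_F$. Third, $D\le2d_F$, so $\log|\mathsf Z|\le\log(16d_F)+d_Z/2\le d_Z$.

**Environment.** Draw $\omega$ uniformly and let $p=1/\max\{J,2T\}$. A task has each *type* $(u,j,l)$ with probability $p$. With the remaining probability it is a null task, with $h_\tau=0$ and $P_\tau=Q$.

A task of type $(u,j,l)$ has independent covariates uniform on $\{u\}\times[n]$, no noise, and $h_\tau=f_{j,l,v}\circ g_\omega$ for a fresh uniform $v$. Its density with respect to $Q$ is at most $U\le\mu$, and Assumption 1.3 holds by (F1).

Put $\theta=v+\omega_{uj}$. By linearity of $C$,

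$$
h_\tau(u,i)=C\big(\theta,\,a,\,\langle j,l\rangle\big)_i,\qquad a=\theta_l+(\omega_{uj})_l .\tag{11}
$$

The strings $\theta$ of the different tasks are uniform and independent of each other, of the types, and of $\omega$. So the data of a task of type $(u,j,l)$ depend on $\omega$ only through the block $(\omega_{uj})_l$.

**Counting.** Call the target *new* if it is not null and no source has its type. This has probability $Jp(1-p)^T\ge Jp/2$. Condition on all the types, with the target new. By (11), the target's pair $(\theta,a)$ is then uniform on $\mathbb F_2^{c+k}$ and independent of the source data, hence of $\mathcal H$.

Say that a predictor *covers* a message in $\mathbb F_2^D$ on region $u$ if its mean squared distance to the corresponding codeword on $\{u\}\times[n]$ is less than $1/16$. Distinct codewords are at root-mean-square distance more than $1/2$. So each predictor covers at most one message per region.

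The probability that the target is new and covered by some element of $\mathcal H$ is therefore at most

$$
U\cdot2^b|\mathcal F|\cdot\frac{p}{2^{c+k}}\le\frac{U\cdot2^{b+1}RL\,2^c\,p}{2^{c+b+3}}=\frac{Jp}4 .
$$

With probability at least $Jp/4$, then, every element of $\mathcal H$ has excess risk at least $1/16$. The transfer risk is at least

$$
\frac{Jp}{64}=\frac1{64}\min\Big\{1,\frac J{2T}\Big\},
$$

and (10) finishes the proof. ∎

### B.2 Part (b)

This is Assouad's argument. Let $\ell=\min\{N',\max\{\sigma^2,\lfloor\kappa\rfloor\}\}$. If $\sigma^2\ge\lfloor\kappa\rfloor$, use independent covariates and Gaussian noise of variance $\ell$. Otherwise use no noise, and repeat each independently drawn covariate $\ell$ times. Assumption 1.3 holds in both cases, by (F1) applied to each block.

Suppose the target's value at some point is a fair bit, independent of everything else defining the problem. Suppose also that the expected number of samples at this point whose labels involve the bit is at most $\ell/4$. Then flipping the bit changes the law of the data by at most $1/2$ in total variation:

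- In the Gaussian case the relative entropy is at most $1/8$, and Pinsker's inequality applies.
- In the repeated case, a sequence of length $n\ge\ell$ contains at most $2n/\ell$ independent draws. So the bit is observed with probability at most $1/2$.

Any estimate of such a bit has mean squared error at least $(1-\tfrac12)/4=1/8$.

We use this twice. In both cases $\mathsf X=\{0,\dots,D\}$, and all tasks have the covariate distribution $Q$ that puts mass $p$ on each nonzero point. The risk is then at least $Dp/8$.

*Heads.* Take $D=\lfloor d_F\rfloor$, $\mathsf Z=\mathsf X$ and $\mathcal G=\{\mathrm{id}\}$. Let $\mathcal F$ be all binary functions vanishing at $0$, and let each task draw its head uniformly. Only the target data involve the target's bits, so we may take $p=\min\{1/D,\ \ell/(4N')\}$.

*Representation.* Take $D=\lfloor d_G\rfloor$, $\mathsf Z=\{0,1\}$ and $\mathcal F=\{\mathrm{id}\}$. Let $\mathcal G$ be all binary functions vanishing at $0$, and draw $g_\star$ uniformly. There are at most $2NT$ samples in total, so we may take $p=\min\{1/D,\ \ell/(8NT)\}$.

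If $\ell=N'$, the first construction gives a constant lower bound. Otherwise $\ell\ge\lambda/20$, and the larger of the two bounds proves the claim. ∎

### B.3 Part (c)

Let $U=\lfloor\mu\rfloor$ and $R=\lfloor d_Z/2\rfloor$. Take $\mathsf X=[U]\times[2N']$ with $Q$ uniform, and $\mathsf Z=\{0,1\}^R$. Let $\mathcal F$ consist of the zero function and the $R$ coordinate maps. Let $\mathcal G$ contain all maps $\mathsf X\to\mathsf Z$, so that $\log|\mathcal G|\le\mu d_ZN'\le d_G$.

Draw $g_\star$ uniformly, and put $J=UR$ and $p=1/\max\{J,2T\}$. With probability $p$ for each pair $(u,j)$, a task has independent covariates uniform on $\{u\}\times[2N']$ and noiseless labels $g_\star(x)_j$. Otherwise it is null.

As in B.1, the target is new with probability at least $Jp/2$. Its $2N'$ values are then fair bits independent of the source data, and its own sample reveals at most half of them. Each remaining bit costs squared error at least $1/4$. The risk is therefore at least $Jp/16\gtrsim\min\{1,\mu d_Z/T\}$. ∎
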